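\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\nb}{\mathcal{N}}

\title{Reconfiguration of Convex Polygons and Disks in the Plane:\\ How Many Robots Must Move Twice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n$ robots, all translates of one convex shape, slide one at a time along arbitrary curves in the obstacle-free plane. Two moves per robot always suffice to reach a target configuration. We ask how many robots need their second move in the worst case. For a fixed convex polygon the answer is $\Theta(\sqrt n)$ if the robots are unlabeled, and with $k$ colors it is $o(n)$ exactly when $k=o(n)$. For unlabeled congruent disks, where the answer is known to be linear, we lower the upper bound of Bereg, Dumitrescu and Pach from $n/2+o(n)$ to $5n/11+o(n)$. We also prove that it is NP-complete to decide if unlabeled congruent disks can be reconfigured without any second move. This settles a problem of Abrahamsen and Halperin.
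\end{abstract}

\section{Introduction}
In multi-robot motion planning, a set of robots has to get from a start configuration to a target configuration without collisions. In a confined workspace it is PSPACE-hard to decide if this is possible, already for unit squares in a simple polygon and for unit disks in a polygon with holes~\cite{ABB}. In the empty plane it is always possible, since convex robots can be taken far away one by one and then brought back. This costs two \emph{moves} per robot, where a move slides one robot along a curve while the others stand still.

A schedule in which no robot moves twice is called \emph{monotone}. For labeled robots it is NP-hard to decide if one exists~\cite{GHN}. Abrahamsen and Halperin~\cite{AH} asked for the complexity of this question for unlabeled unit disks, and suggested $2\times2$ squares on the integer grid as a warm-up. Van der Horst, L\"offler, Ophelders and Peters~\cite{HLOP} proved the warm-up NP-hard as part of their classification for squares with a constant number of moves each. They asked what can be said about other shapes, such as disks, and about optimal schedules. One-move schedules on graphs are studied in~\cite{BEMN}.

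So one move per robot is hard and two are trivial. Between these lies a quantitative question: how many robots have to move twice? For unlabeled congruent disks, Bereg, Dumitrescu and Pach~\cite{BDP} showed in 2004 that $3n/2+O(\sqrt{n\log n})$ moves always suffice and that $16n/15-O(\sqrt n)$ are sometimes needed. Minimizing the number of moves is NP-hard~\cite{DJ}. To our knowledge, neither bound has been improved since; see~\cite{HKMS} for an overview. We also know of no better upper bound for squares, except for unit squares on the integer grid, which never need a second move~\cite{CDP,HLOP}.

More is known if disks may be \emph{lifted} over each other. Then $n+\Omega(\sqrt n)$ moves can be necessary~\cite{BD}, and Gao, Feng and Yu~\cite{GFY} used planar separators to show that only $O(\sqrt n)$ disks have to be set aside at any time. This argument fails for sliding disks, because the disks of a separator may be impossible to get at. In the lower bound of~\cite{BDP}, the targets are enclosed by long jammed walls that can only be taken apart from their ends.

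In this paper we show that translates of a convex polygon cannot form such walls. A corridor can be dug along any route by removing only robots close to that route. As a result $n+O(\sqrt n)$ moves always suffice for unlabeled polygons, and this is tight. Disks do form walls, but we show that these cannot meet at small angles, and use this to get below $3n/2$ moves. Finally, we answer the question of Abrahamsen and Halperin.

\section{Preliminaries}
All robots are translates of a shape $K$, which is a convex polygon or a disk unless stated otherwise. There are no obstacles. We identify the robot $p+K$ with the point $p$, and measure distances in the norm $\|\cdot\|$ whose unit ball is $D=K-K$. Two robots overlap exactly when their distance is less than $1$. Disks have diameter $1$, so their norm is Euclidean.

A \emph{configuration} is a finite set of points with pairwise distances at least $1$. We are given a configuration $S$ of $n$ \emph{starts} and a configuration $T$ of $n$ \emph{targets}. Starts and targets together are called \emph{positions}; a start and a target at the same point count separately. A \emph{schedule} is a sequence of collision-free moves that turns $S$ into $T$. In the \emph{unlabeled} scenario any robot may end at any target. In the \emph{$k$-colored} scenario~\cite{SH} there are $k\le n$ colors, each with equally many starts and targets, and a robot must end at a target of its own color. The labeled scenario is the case $k=n$. Algorithms run on a real RAM, except in Section~\ref{sec:hard}, where coordinates are rational.

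A point is \emph{free} for a configuration $C$ if its distance to every point of $C$ is at least $1$. It is \emph{exposed} if a curve of free points joins it to infinity. A robot $p\in C$ is \emph{removable} if it is exposed for $C\setminus\{p\}$. These properties persist when other robots are deleted.

It is convenient to separate departures from arrivals. An \emph{order} for $(S,T)$ is a sequence of \emph{events}, beginning from $S$, that removes every start and inserts every target once. A start has to be removable when it is removed, and a target has to be exposed when it is inserted. Here we allow $|S|\ne|T|$. The \emph{load} at a given time is the number of removals minus the number of insertions so far, and the \emph{peak} is the largest load. An order for $(S,T)$, read backwards, is an order for $(T,S)$, with the same peak if $|S|=|T|$. A robot on the boundary of the convex hull is removable along an outer normal. Hence there is always an order that first removes all starts and then inserts all targets.

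\begin{lemma}\label{lem:peak}
If an unlabeled instance has an order with peak $b$, then it has a schedule in which $b$ robots move twice and all others move once.
\end{lemma}
\begin{proof}
Surround the instance by a large circle, and choose widely spaced parking spots outside it. Let $s_1,\dots,s_n$ and $t_1,\dots,t_n$ be the starts and targets as they appear in the order. We park $s_1,\dots,s_b$. For $i=1,\dots,n-b$ we then move $s_{i+b}$ to $t_i$. Finally we move the parked robots to $t_{n-b+1},\dots,t_n$.

Since the peak is $b$, the event $t_i$ precedes $s_{i+b}$ in the order. So whenever the schedule uses a position, the other robots inside the circle form a subset of those present at its event. The position is therefore exposed, and every move can be routed via the circle.
\end{proof}

A \emph{link} of $C$ is a segment of length less than $2$ between two points of $C$. No point of a link is free. No link has a robot in its interior, so distinct links share at most one point.

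\begin{lemma}\label{lem:links}
If a free point $x$ is not exposed, then some closed walk along links winds around $x$.
\end{lemma}
\begin{proof}
The non-free points form the union $U$ of the open balls $O_p=p+\operatorname{int}D$, for $p\in C$. Its boundary consists of finitely many segments or arcs, and the component of $\R^2\setminus U$ containing $x$ is compact. So a closed curve in $U$ winds around $x$. Cut this curve into arcs that each lie in one ball. If consecutive arcs lie in $O_p$ and $O_q$ with $p\ne q$, then $pq$ is a link and its midpoint lies in the convex set $O_p\cap O_q$. The curve is therefore homotopic within $U$ to a closed walk along links.
\end{proof}

\begin{lemma}\label{lem:sides}
Let $\Gamma$ be an unbounded connected union of finitely many segments and rays, all of whose points are free for $C$. If $x\notin\Gamma$ is exposed for the robots in its own component of $\R^2\setminus\Gamma$, then it is exposed for $C$.
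\end{lemma}
\begin{proof}
Each ball $O_p$ lies in a single component. Follow the curve that exposes $x$, and if it meets $\Gamma$, continue along $\Gamma$.
\end{proof}

\paragraph*{Contributions}
Section~\ref{sec:poly} gives the upper bound for unlabeled polygons, and Section~\ref{sec:lower} shows that it is tight in $n$. Section~\ref{sec:colors} adds colors. Section~\ref{sec:disks} improves the upper bound for disks, and Section~\ref{sec:hard} proves that the monotone problem for disks is NP-complete. Table~\ref{tab:results} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
shape & scenario & robots that move twice & \\
\midrule
convex $m$-gon & unlabeled & $O(m\sqrt n)$, sometimes $\Omega(\sqrt n)$ & Thms.~\ref{thm:poly},~\ref{thm:lower}\\
convex $m$-gon & $k$ colors & $O(m^{2/3}k^{1/6}n^{5/6})$, sometimes $\lfloor\frac{k-1}2\rfloor$ & Thm.~\ref{thm:colors}\\
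convex, spacing $1+\varepsilon$ & unlabeled & $O(\sqrt{n/\varepsilon})$ & Cor.~\ref{cor:gap}\\
disk & unlabeled & at most $5n/11+O(n^{3/4})$ & Thm.~\ref{thm:disks}\\
disk & unlabeled & NP-complete to decide if $0$ suffice & Thm.~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\caption{Results for $n$ translates of one shape in the obstacle-free plane.}
\label{tab:results}
\end{table}

\section{Unlabeled Polygons}\label{sec:poly}
Let $K$ be a convex $m$-gon, so that $D$ has at most $2m$ edges. The idea is as follows. Where no robot is removable, the outer boundary of the links is a convex curve that turns only at crossings. For a polygonal norm such a curve has only $O(m)$ sides, because crossing links cannot be nearly parallel.

\begin{lemma}\label{lem:cross}
Let $vw$ be an edge of $D$, and let $g(s)=(1-s)v+sw$. If two links with directions $g(s)$ and $g(s')$, where $0\le s<s'\le1$, cross at an interior point of both, then $s'-s>1/4$.
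\end{lemma}
\begin{proof}
Put the origin at the crossing. The links run from $-\alpha_1g(s)$ to $\alpha_2g(s)$ and from $-\beta_1g(s')$ to $\beta_2g(s')$, with positive coefficients. Their lengths $A=\alpha_1+\alpha_2$ and $B=\beta_1+\beta_2$ lie in $[1,2)$. The four endpoints are distinct robots, so $\alpha_1+\beta_2\ge1$ and $\alpha_2+\beta_1\ge1$. Subtracting these from $A<2$ and $B<2$ gives $|\alpha_i-\beta_i|<1$ for $i=1,2$.

Write $\alpha_ig(s)-\beta_ig(s')=\lambda_iv-\mu_iw$, where
\[\lambda_i=\alpha_i(1-s)-\beta_i(1-s'),\qquad \mu_i=\beta_is'-\alpha_is.\]
This vector joins two robots, so $|\lambda_i|+|\mu_i|\ge1$. As $|\lambda_i-\mu_i|=|\alpha_i-\beta_i|<1$, the numbers $\lambda_i$ and $\mu_i$ are nonzero and have the same sign. They are positive, because $\mu_i<0$ would imply $\alpha_i>\beta_i$ and hence $\lambda_i>0$.

The sums $\lambda=\lambda_1+\lambda_2$ and $\mu=\mu_1+\mu_2$ thus satisfy $\lambda+\mu\ge2$ and $|\lambda-\mu|=|A-B|<1$. So both exceed $1/2$, and $B(s'-s)=s\lambda+(1-s)\mu>1/2$.
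\end{proof}

From now on let $R=20m$.

\begin{lemma}\label{lem:dig}
If an exposed point $x$ is at distance $1$ from a robot, then some robot within distance $R$ of $x$ is removable.
\end{lemma}
\begin{proof}
Let $\Omega$ be the unbounded component of the complement of the links. It contains $x$. A robot $p$ in the closure of $\Omega$ is removable by Lemma~\ref{lem:links}, since a closed walk along links of the other robots avoids $p$ and winds around no point of $\Omega$.

Let $B$ be the open ball of radius $R$ around $x$, and let $Q$ be the component of $\Omega\cap B$ that contains $x$. Suppose that the lemma fails. Then the closure of $Q$ contains no robot, so no link ends on $\partial Q$. All interior angles of the polygonal region $Q$ are therefore at most $\pi$, and $Q$ is convex.

The robot at distance $1$ from $x$ is outside $Q$, so $\partial Q$ has a point within distance $1$ of $x$. As $\Omega$ is unbounded, $\partial Q$ also meets $\partial B$. Walk along $\partial Q$ from the former point until we first reach $\partial B$. This walk has length at least $R-1$.

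Each side of the walk lies in a link and has length less than $2$. Consecutive sides lie in crossing links. The directions of the sides rotate monotonically through less than a full turn. So they form at most $2m+1$ runs, each pointing into a single edge of $D$. By Lemma~\ref{lem:cross} a run has at most four sides. The walk is therefore shorter than $8(2m+1)\le R-1$, a contradiction.
\end{proof}

We use this to dig along a separator. The choice of the square in the next proof is standard~\cite{SW,HP}.

\begin{lemma}\label{lem:split}
There are absolute constants $N_0$ and $c$ with the following property. If $N=|S|+|T|\ge N_0$, we can partition $S$ into $S_0,S_1,S_2$ and $T$ into $T_0,T_1,T_2$ such that
\[|S_0|+|T_0|\le cm\sqrt N\qquad\text{and}\qquad |S_i|+|T_i|\le0.9N\quad(i=1,2).\]
Moreover, we obtain an order for $(S,T)$ by removing $S_0$ in a suitable sequence, interleaving any orders for $(S_1,T_1)$ and $(S_2,T_2)$ in any way, and inserting $T_0$ in a suitable sequence.
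\end{lemma}
\begin{proof}
As a basis of the plane, take two vertices of $D$ with maximum determinant. Then $\|x\|_\infty\le\|x\|\le\|x\|_1$, so a square of side $\rho\ge1$ contains $O(\rho^2)$ positions.

Take a smallest axis-parallel square containing at least $N/10$ positions. Let $o$ be its center and $\rho=\Omega(\sqrt N)$ its side. Let $Q$ be the concentric square whose side is uniformly random in $[\rho,2\rho)$. Four squares of side less than $\rho$ cover $Q$, so $Q$ contains between $N/10$ and $4N/10$ positions. Each position is within distance $R$ of $\partial Q$ with probability $O(R/\rho)$. Next take a ray from $o$ in a random direction. The $i$th closest position to $o$ is within distance $R$ of the ray with probability $O(R/\sqrt i)$. Let $\Gamma$ consist of $\partial Q$ and the part of the ray outside $Q$. We fix a choice for which $O(R\sqrt N)$ positions are within distance $R$ of $\Gamma$.

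As long as $\Gamma$ is not free for the remaining starts, walk along $\Gamma$ from infinity towards a non-free point. Stop at the first point at distance $1$ from a remaining start, and remove the start given by Lemma~\ref{lem:dig}. Let $S_0$ be the set of removed starts. Define $T_0$ in the same way for the configuration $T$; we insert it in reverse. Both sets lie within distance $R$ of $\Gamma$. Let $(S_1,T_1)$ be the other positions inside $Q$, and $(S_2,T_2)$ those outside. During the interleaving $\Gamma$ is free, so all events are valid by Lemma~\ref{lem:sides}.
\end{proof}

With this lemma we can run the recursion that Gao, Feng and Yu~\cite{GFY} use for lifting.

\begin{theorem}\label{thm:poly}
Every instance with $n$ unlabeled translates of a convex $m$-gon has a schedule in which $O(m\sqrt n)$ robots move twice and all others move once. It can be computed in polynomial time.
\end{theorem}
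\begin{proof}
We show by induction on $N=|S|+|T|$ that there is an order with peak at most $\max(0,|S|-|T|)+Cm\sqrt N$, for an absolute constant $C$. Lemma~\ref{lem:peak} then gives the schedule. For $N<N_0$ any order will do.

Otherwise apply Lemma~\ref{lem:split}. Put $\delta_i=|S_i|-|T_i|$ and number the parts so that $\delta_1\le\delta_2$. We perform the order for part~$1$ and then the order for part~$2$. Both $\max(0,\delta_1)$ and $\delta_1+\max(0,\delta_2)$ are at most $\max(0,\delta_1+\delta_2)\le\max(0,|S|-|T|)+|T_0|$. So the peak is at most
\[\max(0,|S|-|T|)+|S_0|+|T_0|+Cm\sqrt{0.9N},\]
which completes the induction if $C\ge20c$.

In Lemma~\ref{lem:split} there are polynomially many combinatorially different choices for the square and the ray. All other steps are motion planning queries for a single robot.
\end{proof}

The theorem extends to every convex shape as soon as the robots have some room.

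\begin{corollary}\label{cor:gap}
Let $K$ be any convex body and let $0<\varepsilon\le1$. If all distances within $S$ and within $T$ are at least $1+\varepsilon$, then the unlabeled instance has a schedule in which $O(\sqrt{n/\varepsilon})$ robots move twice and all others move once.
\end{corollary}
\begin{proof}
By Dudley's approximation theorem~\cite{Dud}, applied after an affine normalization of $D$, there is a convex polygon $P$ with $O(1/\sqrt\varepsilon)$ edges and $D\subseteq P\subseteq(1+\varepsilon)D$. Both $S$ and $T$ are configurations for the shape $\frac12(P\cap-P)$, and every schedule for that shape is valid for $K$.
\end{proof}

In particular, a linear number of extra moves for disks requires gaps of size $O(1/n)$.

\section{Unlabeled Polygons, Lower Bound}\label{sec:lower}
We use a grid of overlapping positions, as in the lower bounds for lifting disks~\cite{BD,GFY}. The counting follows~\cite{GFY}, but we need it to be accurate up to an additive constant in Section~\ref{sec:hard}.

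For $h\ge1$, an \emph{$h$-lock} is a grid graph with $2h+1$ rows and $4h+3$ columns. Its vertices are starts and targets in a checkerboard pattern, with targets at the corners, and adjacent positions overlap. It has $4h^2+5h+2$ targets and one start fewer. For a set $B$ of its targets, let $\nb(B)$ be the set of adjacent starts. We call $(h+1)(2h+1)$ the \emph{critical size}.

\begin{lemma}\label{lem:lock}
If $B$ misses a target of the lock, then $|\nb(B)|\ge|B|$. If $B$ has the critical size, then $|\nb(B)|\ge|B|+h-1$.
\end{lemma}
\begin{proof}
The grid has a Hamiltonian path whose ends are targets. Deleting any target from this path leaves a graph with a perfect matching, which proves the first claim.

Partition the grid into $2h+1$ double columns and one last column. Call a double column \emph{full}, \emph{empty} or \emph{mixed} if $B$ contains all, none or only some of its $2h+1$ targets. A double column has a Hamiltonian cycle. So it contains at least as many vertices of $\nb(B)$ as of $B$, and strictly more if it is mixed. In the last column, $B$ has at most one vertex more than $\nb(B)$. The same holds for the partition into $h$ double rows and one last row. It remains to find $h$ mixed double columns or $h$ mixed double rows.

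The double columns contain at least $2h(h+1)$ vertices of $B$. If none of them is full, at least $h+1$ are mixed. If none is empty, at least $h$ are mixed, because at most $h+1$ are full. Otherwise every double row meets both a full and an empty double column, and all $h$ double rows are mixed.
\end{proof}

\begin{theorem}\label{thm:lower}
For every convex polygon and every $n$, there is an unlabeled instance in which all $n$ robots have to move, and at least $\frac12\sqrt n-O(1)$ have to move more than once.
\end{theorem}
\begin{proof}
Choose a unit vector $u$ that is not a vertex of $D$. By continuity there is a unit vector $v$ with $\|u+v\|=\|u-v\|$. This value is at least $1$ by the triangle inequality. It is less than $2$, as otherwise the segments from $u$ to $v$ and to $-v$ would lie in $\partial D$, making $u$ a vertex. Every nonzero integer combination $xu+yv$ has norm at least $1$: its norm is at least $\bigl||x|-|y|\bigr|$, and it equals $|x|\,\|u+v\|$ if $|x|=|y|$. So we can realize a lock by placing vertex $(i,j)$ at $i\frac{u+v}2+j\frac{u-v}2$.

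Take the largest $h$-lock with at most $n$ targets, and add one isolated start. Pad the instance with isolated pairs, each consisting of a start and a different, overlapping target. No start is a target, so all robots move. Consider the first time at which the set of occupied targets in the lock has the critical size. By Lemma~\ref{lem:lock}, the number of robots that have moved exceeds the number of occupied targets by at least $h-1$. So at least $h-1$ robots have to move again.
\end{proof}

\section{Colored Polygons}\label{sec:colors}
With colors, Lemma~\ref{lem:peak} no longer applies: when a robot leaves its start, a target of its color must be ready. We cut the instance into many small pieces and work on them in parallel, staggered so that supply meets demand in every round. The rounding step is the usual one for assignment problems~\cite{LST}.

\begin{theorem}\label{thm:colors}
Every $k$-colored instance with $n$ translates of a convex $m$-gon has a schedule in which $O(m^{2/3}k^{1/6}n^{5/6})$ robots move twice and all others move once. In some instances $\lfloor(k-1)/2\rfloor$ robots have to move more than once. So for a fixed polygon, the worst-case number of such robots is $o(n)$ if and only if $k=o(n)$.
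\end{theorem}
\begin{proof}
For the lower bound, take $\lfloor(k-1)/2\rfloor$ pairs of robots that have to swap places, and give each of these robots its own color. The first robot of a pair to move cannot reach its target yet.

For the upper bound, let $r=\max\bigl(N_0,\lceil(m^2n/k)^{1/3}\rceil\bigr)$ and $q=\lceil\sqrt{n/k}\rceil$. If $r\ge q$, the claimed bound is $\Omega(n)$ and we move every robot twice. Otherwise, apply Lemma~\ref{lem:split} recursively until each \emph{piece} has at most $r$ positions. Call the members of all sets $S_0$ and $T_0$ \emph{cut positions}. For each $j\ge0$, the subinstances with size in $(r/0.9^j,r/0.9^{j+1}]$ are disjoint. Summing over $j$ shows that there are $O(mn/\sqrt r)$ cut positions.

For each piece, fix an order that removes all its starts before it inserts any target. We obtain an order for $(S,T)$ if we remove the cut starts top-down, interleave the pieces in any way, and insert the cut targets bottom-up.

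There are $q$ rounds, for now indexed modulo $q$. For each piece $P$ take variables $x_{P,i}\ge0$ with $\sum_ix_{P,i}=1$. In round $i$, the $j$th event of $P$ has \emph{weight} $x_{P,i-j}$, and each cut position has weight $1/q$. So every position has total weight $1$. We require that in each round, the starts and the targets of each color have equal weight. Setting all variables to $1/q$ satisfies these $kq$ equations. At a vertex of the feasible polytope, at most $kq$ pieces have more than one nonzero variable. Fix such a vertex, and \emph{mark} the positions of these pieces and all cut positions.

Every other piece performs one event per round, in at most $r$ cyclically consecutive rounds. By averaging, we can choose the first round so that the pieces that wrap around contain at most $2nr/q$ positions. We mark these too. The number of marked positions is
\[O\bigl(mn/\sqrt r+kqr+nr/q\bigr)=O\bigl(m^{2/3}k^{1/6}n^{5/6}\bigr).\]

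The schedule first parks all marked starts. In each round it then matches as many unmarked starts as possible to unmarked targets of the same color. The unmarked events of a round belong to different pieces, so we may list each matched start directly before its target. Both are then exposed for the same set of other robots, and one move suffices. Unmatched starts are parked, and unmatched targets are filled with parked robots. At the end, the parked robots fill the marked targets.

In any round, the number of unmatched targets of a color is at most the weight of the marked starts of that color. So the robots parked at the beginning suffice to fill them. Likewise, the total number of unmatched starts is at most the number of marked targets. Hence no more robots move twice than there are marked positions.
\end{proof}

\section{Unlabeled Disks, Two Moves}\label{sec:disks}
The schedule of~\cite{BDP} begins by parking half of the disks to clear a halfplane. We clear only a wedge, and fill its targets while we clear the rest of a halfplane. To clear a wedge we must also remove the disks that are in the way, and we need to control their number.

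For a unit vector $u$, a start $q$ \emph{blocks} a start $p$ in direction $u$ if $(q-p)\cdot u>0$ and $q$ has distance less than $1$ from the line $p+\R u$. For a region $P$, let $\cl_u(P)$ be the smallest set of starts that includes $S\cap P$ and contains all blockers of its members. Call a set of starts \emph{detachable} if its members can be removed from $S$ one by one. The set $\cl_u(P)$ is detachable: translate its members $p$ in direction $u$, in decreasing order of $p\cdot u$. If $P$ lies in a halfplane with inner normal $u$, then so does $\cl_u(P)$. In particular, the starts in a halfplane are detachable. So are unions of detachable sets.

\begin{lemma}\label{lem:notch}
Let $H_0,H_1$ be open halfplanes whose inner normals $u_0,u_1$ form an angle in $[120^\circ,180^\circ)$. Then $\cl_{u_0}(H_0\setminus H_1)$ and $\cl_{u_1}(H_1\setminus H_0)$ are disjoint.
\end{lemma}
\begin{proof}
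Put the origin where the boundary lines cross, and let $X(p)=p\cdot u_0$ and $Y(p)=p\cdot u_1$. Suppose that $b$ lies in both sets. For $i=0,1$ there is then a polygonal path $\pi_i$ from $H_i\setminus H_{1-i}$ to $b$ in which each vertex is blocked by the next in direction $u_i$. Along $\pi_0$ the coordinate $X$ strictly increases, and along $\pi_1$ the coordinate $Y$ does. Extend $\pi_1$ backwards by a ray with constant $X\le0$, so that it becomes a graph $X=f(Y)$ over $Y\le Y(b)$.

The path $\pi_0$ begins with $Y\le0$ and $X>f(Y)$. Let $z$ be its first point on the graph. Before $z$ it cannot reach the level $Y(b)$, since it would first do so with $X>X(b)$. So $X>f(Y)$ holds up to $z$, and by the same argument $\pi_0$ does not reach the level $Y(z)$ before $z$. Since $X(z)>0$, the point $z$ is not on the added ray, and $Y(z)>0$.

Let $pp'$ and $qq'$ be the edges along which $\pi_0$ and $\pi_1$ arrive at $z$, with unit directions $d$ and $e$. We have shown that $Y(d),Y(e)>0$ and $0<X(d)/Y(d)<X(e)/Y(e)$. So $d$ and $e$ point into the wedge $H_0\cap H_1$, in the angular order $\partial H_0,d,e,\partial H_1$. This wedge has angle at most $60^\circ$. Let $\gamma>0$ be the angle between $d$ and $e$. Then $d$ makes an angle of less than $60^\circ-\gamma$ with $\partial H_0$, and the same holds for $e$ and $\partial H_1$. By the definition of blocking,
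\[|pp'|,\ |qq'|<\frac1{\cos(60^\circ-\gamma)}.\]

By symmetry, assume $|pz|\ge|qz|$. The vector $p'-q=|zp'|\,d+|qz|\,e$ is not parallel to $d$, so $p$, $p'$ and $q$ are distinct starts. It makes an angle of at most $\gamma$ with $d$, and its length $t$ lies between $1$ and $L=|pp'|$. Hence
\[|pq|^2\le L^2+t^2-2Lt\cos\gamma.\]
The right side is convex in $t$. At $t=1$ it is less than $1$, because $2\cos\gamma\cos(60^\circ-\gamma)=\frac12+\cos(2\gamma-60^\circ)\ge1$ gives $L<2\cos\gamma$. At $t=L$ it equals $(2Ls)^2$, where $s=\sin(\gamma/2)\le\frac12$. This is less than $1$ as well, because $\cos(60^\circ-\gamma)\ge\frac12-s^2+\frac32s\ge2s$. So the starts $p$ and $q$ overlap, a contradiction.
\end{proof}

A \emph{plan} is a sequence of \emph{stages} $(A_1,P_1),\dots,(A_r,P_r)=(S,\R^2)$. Here $A_1\subseteq\dots\subseteq A_r$ are detachable, $P_1\subseteq\dots\subseteq P_{r-1}$ are convex wedges or halfplanes, and $S\cap P_i\subseteq A_i$. Let $P^-$ be the set of points at distance at least $2$ from the complement of $P$. The \emph{cost} of stage $i$ is $|A_i|-|T\cap P_{i-1}^-|$, where $P_0=\emptyset$.

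\begin{lemma}\label{lem:plan}
For every plan there is an order whose peak is at most the largest cost of a stage.
\end{lemma}
\begin{proof}
In stage $i$ we remove $A_i\setminus A_{i-1}$. We then insert the targets in $P_i^-\setminus P_{i-1}^-$ by increasing distance from $P_{i-1}^-$, or from a fixed point if $i=1$. Each new target lies on the boundary of a convex set containing the earlier ones, so it is exposed for them.

For $i<r$, the points at distance exactly $1$ from the complement of $P_i$ form a line or two rays. During the insertions of stage $i$ and the removals of stage $i+1$, this curve is free and separates the remaining starts from the inserted targets. By Lemma~\ref{lem:sides}, starts and targets do not obstruct each other.
\end{proof}

We also use Oler's inequality~\cite{Oler}: a compact convex set of area $a$ and perimeter $p$ contains at most $2a/\sqrt3+p/2+1$ points with pairwise distances at least $1$.

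\begin{theorem}\label{thm:disks}
Every instance with $n$ unlabeled congruent disks has a schedule in which at most $5n/11+O(n^{3/4})$ disks move twice and all others move once. So $16n/11+O(n^{3/4})$ moves always suffice.
\end{theorem}
\begin{proof}
Let $n$ be large. We count in units of $n/11$. Let $\sigma(X)$ and $\tau(X)$ be the amounts of starts and targets in $X$, so both totals are $11$. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to $O(n^{3/4})$ robots. By Lemmas~\ref{lem:peak} and~\ref{lem:plan}, it suffices to find a plan in which every cost is $\lesssim5$. A line \emph{halves} a finite set if each closed side contains at least half of it.

\smallskip\noindent\emph{Step 1: sweeps.}
Take six line directions spaced $30^\circ$ apart, and rotate them randomly (compare~\cite{AKP}). Two starts, or two targets, at distance $d$ lie in a common strip of width $3$ in one of these directions with probability $O(1/d)$. The expected number of such pairs is $O(n^{3/2})$. So we can fix six \emph{good} directions for which each such strip contains $O(n^{3/4})$ positions. If the sides of $P$ have good directions, then $\tau(P^-)\gtrsim\tau(P)$.

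Let $u$ be normal to a good direction. If $\sigma(H)-\tau(H)\le5$ for all halfplanes $H$ with inner normal $u$, we are done: use the stages $(S\cap H,H)$, advancing $H$ by $1$ each time. So assume that each good direction has two halfplanes with opposite normals and $\sigma-\tau>5$. We may assume that their boundaries contain no positions.

If the two halfplanes are disjoint, we call the open strip $\Sigma$ between them a \emph{target strip}. Each of its two sides has $\sigma>5$, and
\begin{equation}\label{eq:strip}
\sigma(\Sigma)+\tau(\R^2\setminus\Sigma)<1.
\end{equation}
Otherwise their intersection is a \emph{start strip}, which has the same properties with $\sigma$ and $\tau$ exchanged. An \emph{extension} of a target strip is the halfplane formed by the strip and one of its sides. An extension $H$ has $\sigma(H)<6$ and $\tau(H)>10$. All plans below reach an extension just before their last stage. That last stage then costs $\lesssim1$, and we do not list it.

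Suppose that both kinds of strip occur. Let $H$ be an extension of a target strip and $G$ a side of a start strip. Then $\sigma(G)<1$ and $\tau(G\cap H)>4$. The stages $(S\cap G,\,G\cap H)$ and $(S\cap(G\cup H),\,H)$ cost $\lesssim1$ and $\lesssim3$, and we are done. Since orders can be reversed, we may now assume that all six strips are target strips.

\smallskip\noindent\emph{Step 2: wide strips.}
Suppose that one of the strips $\Sigma$, say a vertical one, is wider than $|S\cap\Sigma|+1$. Then it contains a vertical strip of width $1$ without starts. No start blocks another vertically across the midline of this gap. Let $L$ be a side of the midline with $\tau(L)\ge5.5$, and let $H\supseteq L$ be an extension of $\Sigma$. We have $\sigma(L)<6$. By~\eqref{eq:strip}, one of the two extensions $G$ of the horizontal strip has $\sigma(L\cap G)<3.5$ and $\tau(L\cap G)>4.5$. The set $S\cap L\cap G$ is detachable by vertical translations. The stages $(S\cap L\cap G,\,L\cap G)$ and $(S\cap H,H)$ cost $\lesssim3.5$ and $\lesssim1.5$, and we are done.

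So assume that each of the six strips $\Sigma$ has width at most $|S\cap\Sigma|+1$. Let $Z$ be a closed strip of width $2$ in any direction, and choose $\Sigma$ within $15^\circ$ of perpendicular to $Z$. We apply Oler's inequality to the parallelogram $Z\cap\Sigma$. Since $(4/\sqrt3+1)/\cos15^\circ<3.5$, this gives
\begin{equation}\label{eq:band}
\tau(Z)\lesssim3.5\,\sigma(\Sigma)+\tau(\R^2\setminus\Sigma)<3.5.
\end{equation}

\smallskip\noindent\emph{Step 3: acute wedges with many starts.}
We claim that there are a line $\ell_0$ halving $T$ and two of the strips, $\Sigma_1$ and $\Sigma_2$, with the following properties. Their directions arise from $\ell_0$ by rotations in opposite senses through angles in $(0^\circ,60^\circ]$. Moreover, for every line $\ell$ contained in $\Sigma_1$ or $\Sigma_2$, one of the two closed acute wedges between $\ell_0$ and $\ell$ has $\sigma\ge1$.

Take three of the strips at mutual angles of $60^\circ$. The complement of any two of them consists of four closed wedges, two of which are acute. Each point outside all three strips lies in one of these six acute wedges. Indeed, among the inner normals of the three sides that contain the point, two form an angle of $120^\circ$. By~\eqref{eq:strip}, the six wedges together have $\sigma>8$. Hence one wedge has $\sigma\ge2$, or two wedges from different pairs of strips have $\sigma\ge1$.

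In the second case the two pairs share a strip. Let $\ell_0$ be a line parallel to that strip that halves $T$. It lies in the strip by~\eqref{eq:strip}, and the claim holds for the other two strips.

In the first case, let $W$ be the wedge and let $\Sigma_1,\Sigma_2$ be its strips. By the ham sandwich theorem, some line $\ell_0$ halves both $S\cap W$ and $T$. It meets $W$, and it meets $\Sigma_1\cap\Sigma_2$ because $\tau(\Sigma_1\cap\Sigma_2)>9$. So its direction lies strictly between those of the sides of $W$. For a line $\ell\subseteq\Sigma_i$, the wedge $W$ lies on one side of $\ell$. The line $\ell_0$ splits this side into an acute and an obtuse wedge, and each contains at least half of $S\cap W$. This proves the claim.

\smallskip\noindent\emph{Step 4: obtuse wedges with many targets.}
Let $\ell_0$ be horizontal, so that $\Sigma_1$ has positive slope and $\Sigma_2$ has negative slope. By~\eqref{eq:band} there are equally large sets $T^+$ and $T^-$ of targets, each of amount $\gtrsim2$, that lie more than $2$ above and below $\ell_0$, respectively. For $i=1,2$, let $\ell_i$ be a line parallel to $\Sigma_i$ that halves $T^+\cup T^-$. Each side of $\ell_i$ has $\tau\gtrsim2$, so $\ell_i\subseteq\Sigma_i$.

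Up to the usual error, $T^+$ has as many points on one side of $\ell_i$ as $T^-$ has on the other. So the two obtuse wedges between $\ell_0$ and $\ell_i$ contain the same amount $g_i$ of $T^+\cup T^-$, up to that error. If $\ell_1$ and $\ell_2$ cross on or below $\ell_0$, their two upper obtuse wedges cover $T^+$. Otherwise their two lower ones cover $T^-$. Hence $g_1+g_2\gtrsim2$, and by symmetry we may assume $g_1\gtrsim1$.

\smallskip\noindent\emph{Step 5: the plan.}
Let $V$ be a closed acute wedge between $\ell_0$ and $\ell_1$ with $\sigma(V)\ge1$. For $i=0,1$, let $H_i$ be the open side of $\ell_i$ that avoids $V$, with inner normal $u_i$. The sets $Q_i=H_i\setminus H_{1-i}$ are the two obtuse wedges, and $\tau(Q_i^-)\gtrsim1$ by Step~4. The sets $B_i=\cl_{u_i}(Q_i)\subseteq H_i$ avoid $V$, and they are disjoint by Lemma~\ref{lem:notch}. So $\sigma(B_0)+\sigma(B_1)\le10$.

If $\sigma(B_1)\le5$, let $H\supseteq H_1$ be an extension of $\Sigma_1$. The stages $(B_1,Q_1)$ and $(S\cap H,H)$ cost $\lesssim5$ and $\lesssim6-1$.

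Otherwise $\sigma(B_0)<5$. Let $G=\R^2\setminus H_1$, and let $H\supseteq G$ be an extension of $\Sigma_1$. We use the stages
\[(B_0,Q_0),\qquad\bigl(B_0\cup(S\cap G),\,G\bigr),\qquad\bigl(B_0\cup(S\cap H),\,H\bigr).\]
The second set of starts avoids $B_1$, so its amount is less than $6$. The third adds only starts in $\Sigma_1$, so its amount is less than $7$. As $\tau(G^-)\gtrsim2$, the costs are $\lesssim5$, $\lesssim6-1$ and $\lesssim7-2$.
\end{proof}

\section{Unlabeled Disks, Monotone}\label{sec:hard}
We reduce from \textsc{Rectilinear Steiner Tree}. Given distinct integer points $z_0,\dots,z_q$ and an integer $L$, it asks for a connected network of axis-parallel segments of length at most $L$ that contains all points. This problem is strongly NP-complete~\cite{GJ}. Some shortest network lies in the integer grid, so the optimum is an integer~\cite{Hanan}. We may assume that $q\ge1$, that $z_0$ is the origin and is a leftmost point, and that $\|z_i\|_1\le L$ for all $i$.

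Steiner trees were used in~\cite{CDP,DJ} to show that minimizing the number of moves is hard. There, each unit of length costs a move. In a monotone schedule we have no moves to spend. Instead, each unit of length uses up a vacant target, and locks test if enough vacant targets are left. Put
\[s=10qL,\qquad M=12qs,\qquad g=(2s+1)^2,\qquad h=(q+1)g-LM-1,\qquad W=3(L+1)M.\]
Then $g>LM+2$ and $M>9qs+q+2$. The instance has three parts.
\begin{itemize}
\item The \emph{field} consists of the integer points in $[-W,W]^2$. Its \emph{corridor} consists of the points $(x,0)$ with $x\le0$, and is empty. For $i\ge1$, the $i$th \emph{chamber} consists of the $g$ points within $\ell_\infty$-distance $s$ of $Mz_i$, which are targets. All other points of the field are starts.
\item The \emph{depot} consists of $g$ isolated targets.
\item We add $h$-locks until the numbers of starts and targets agree. This is possible, because the field has more than $(q+1)g$ starts. Each lock is a square grid with spacing $0.9$.
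\end{itemize}
The depot targets and the locks lie in a row to the right of the field, far from the field and from each other. The instance has polynomial size, and no start is a target.

A lock has an order with peak at most $h+1$. Number its vertices $1,2,\dots$ column by column, each from top to bottom, so that the targets are odd. Remove the starts in increasing order. Insert the targets in increasing order, each target $x$ as soon as all starts up to $x+2h+1$ are gone. The load then never exceeds $h+1$. A start and a non-adjacent target have distance at least $0.9\sqrt5>2$, so no link ever joins a start to a target. The position of the current event comes after all other present targets and before all other present starts. It therefore lies outside the convex hull of either set, and is exposed by Lemma~\ref{lem:links}.

\begin{theorem}\label{thm:hard}
It is NP-complete to decide if unlabeled congruent disks in the obstacle-free plane have a monotone schedule, even if no start coincides with a target.
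\end{theorem}
\begin{proof}
The problem is in NP: guess the sequence of start--target pairs, and check each move by motion planning for one disk.

Suppose that there is a Steiner tree of length at most $L$ in the integer grid. By Lemma~\ref{lem:peak}, it suffices to give an order with peak $0$. Let $V$ be the set of integer points in the corridor, in the chambers, or on the tree scaled by $M$. It is connected in the grid graph and contains at most $LM$ starts. In the field, a disk can slide along any grid path that contains no other disk.

First insert the depot. Then remove the starts in $V$ by increasing distance from the origin within $V$. The load stays below $0$, since $LM<g$. Next insert the chambers by decreasing distance within $V$. The load is now at most $LM-(q+1)g=-(h+1)$. So we can process the locks one at a time without exceeding load $0$; each lowers the load by $1$. All targets are now inserted. The grid minus the chambers is connected, so we can remove the remaining starts from the outside in.

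Conversely, consider a monotone schedule, in which every move ends at a target. Stop it at the first time at which the occupied targets of some lock have the critical size. By Lemma~\ref{lem:lock}, the number of disks that have left a start in a lock exceeds the number of occupied lock targets by at least $h-1$.

Call an integer point \emph{open} unless it holds a field disk that has not moved yet. Let $U$ be the unbounded component of open points in the grid graph. During each move so far, all integer points nearest to the moving center were open, since they were at distance less than $1$ from it. These points stay in one component throughout the move. So a disk that started in a lock or in $U$ has ended in a lock, in the depot, or in $U$. If $U$ contains $a$ field starts and $j$ chambers, this gives $a+h-1\le(j+1)g$, that is,
\[a+(q-j)g\le LM+2.\]
Hence $j=q$ and $a\le LM+2$.

In $U$, contract each chamber to a vertex, and contract the corridor and the exterior of the field to one more vertex. A spanning tree of the result has $a+q$ unit edges. For each chamber, add its boundary square and a segment from this square to its center. The resulting network has length at most $LM+2+q+9qs<(L+1)M$. It connects each $Mz_i$ to the corridor or to the exterior, and it is too short to do the latter.

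The map $(x,y)\mapsto(\max(x,0),y)$ sends the corridor to the origin, fixes every $Mz_i$, and does not increase lengths. After scaling back, we have a Steiner network of length less than $L+1$. So the optimum is at most $L$.
\end{proof}

\section{Conclusion}
In the obstacle-free plane, all but $O(\sqrt n)$ unlabeled translates of a fixed convex polygon can go to a target in one move, and this is tight. For disks we narrowed the gap but did not close it: the worst-case fraction that has to move twice lies between $1/15$ and $5/11$. For colored polygons we found the threshold $k=o(n)$ but not the exact growth rate, and we do not know the right dependence on $m$. Lastly, our schedules park robots far away. It would be interesting to know how little room they need, and which bounded domains allow similar bounds.

\begin{thebibliography}{99}\small
\bibitem{ABB} M.~Abrahamsen, K.~Buchin, M.~Buchin, L.~Kleist, M.~L\"offler, L.~Schlipf, A.~Schulz, and J.~Stade. Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings. In \emph{Proc.\ SoCG}, 2025.
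\bibitem{AH} M.~Abrahamsen and D.~Halperin. Ten problems in geobotics. arXiv:2408.12657, 2024.
\bibitem{AKP} N.~Alon, M.~Katchalski, and W.~R. Pulleyblank. Cutting disjoint disks by straight lines. \emph{Discrete Comput.\ Geom.}~4, 1989.
\bibitem{BD} S.~Bereg and A.~Dumitrescu. The lifting model for reconfiguration. \emph{Discrete Comput.\ Geom.}~35, 2006.
\bibitem{BDP} S.~Bereg, A.~Dumitrescu, and J.~Pach. Sliding disks in the plane. \emph{Int.\ J.\ Comput.\ Geom.\ Appl.}~18, 2008. Preliminary version in \emph{Proc.\ JCDCG 2004}.
\bibitem{BEMN} N.~Bousquet, R.~El Sabeh, A.~E. Mouawad, and N.~Nishimura. On the complexity of the single-move labeled token routing problem. arXiv:2610.09084, 2026.
\bibitem{CDP} G.~C\u{a}linescu, A.~Dumitrescu, and J.~Pach. Reconfigurations in graphs and grids. \emph{SIAM J.\ Discrete Math.}~22, 2008.
\bibitem{Dud} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J.\ Approx.\ Theory}~10, 1974.
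\bibitem{DJ} A.~Dumitrescu and M.~Jiang. On reconfiguration of disks in the plane and related problems. \emph{Comput.\ Geom.}~46, 2013.
\bibitem{GFY} K.~Gao, S.~W. Feng, and J.~Yu. On minimizing the number of running buffers for tabletop rearrangement. arXiv:2105.06357, 2021.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. The rectilinear Steiner tree problem is NP-complete. \emph{SIAM J.\ Appl.\ Math.}~32, 1977.
\bibitem{GHN} T.~Geft, D.~Halperin, and Y.~Nakar. Tractability frontiers in multi-robot coordination and geometric reconfiguration. arXiv:2104.07011.
\bibitem{HKMS} D.~Halperin, M.~van Kreveld, G.~Miglioli-Levy, and M.~Sharir. Space-aware reconfiguration. arXiv:2006.04402, 2020.
\bibitem{Hanan} M.~Hanan. On Steiner's problem with rectilinear distance. \emph{SIAM J.\ Appl.\ Math.}~14, 1966.
\bibitem{HP} S.~Har-Peled. A simple proof of the existence of a planar separator. arXiv:1105.0103, 2011.
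\bibitem{HLOP} T.~van der Horst, M.~L\"offler, T.~Ophelders, and T.~Peters. Reconfiguration of squares using a constant number of moves each. arXiv:2603.05203, 2026.
\bibitem{LST} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math.\ Program.}~46, 1990.
\bibitem{Oler} N.~Oler. An inequality in the geometry of numbers. \emph{Acta Math.}~105, 1961.
\bibitem{SW} W.~D. Smith and N.~C. Wormald. Geometric separator theorems and applications. In \emph{Proc.\ FOCS}, 1998.
\bibitem{SH} K.~Solovey and D.~Halperin. $k$-color multi-robot motion planning. \emph{Int.\ J.\ Robotics Res.}~33, 2014.
\end{thebibliography}

\end{document}
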